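\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Dom}{\operatorname{Dom}}

\title{Differentiating the finite-time ruin probability of a surplus\\
with a long memory: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a surplus given by a drifted fractional Brownian motion with Hurst index
$H\in(1/2,1)$, Nakamura and Shimizu expressed the derivative of the finite-time
ruin probability in the volatility as an expectation with an explicit Malliavin
weight. We give a short proof of their formula, with the same weight. We correct
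a reversed inequality in the printed indicator, and we take the cut-off function
to be non-negative, as their argument also does. The main observation is that
the random direction in the weight is a smooth deterministic curve evaluated at
one scalar random variable, so that its Malliavin regularity follows from the
chain rule. The proof also shows that the derivative is continuous.
\end{abstract}

\section{Introduction}

Ruin theory goes back to Lundberg \cite{Lundberg}, in whose model an insurer
collects premiums at a constant rate and pays independent claims at Poisson
times. Michna \cite{Michna} showed that, when the claims have a long memory, a
suitably normalized surplus converges to a drifted fractional Brownian motion.
Ruin problems with fractional noise have since been treated by Ji and Robert
\cite{Ji} in two dimensions and by Cai and Xiao \cite{Cai} for a mixed model.

Nakamura and Shimizu \cite{NS} study the surplus
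\begin{equation}\label{model}
X_t=u+\sigma\theta t-\sigma W^H_t ,
\end{equation}
where $u,\theta,\sigma>0$ and $W^H$ is a fractional Brownian motion with Hurst
index $H\in(\frac12,1)$, and its ruin probability up to a time $T\in(0,\infty)$,
\[
\Psi_\sigma(u,T):=\Prob\Big(\inf_{0\le t\le T}X_t<0\Big).
\]
Their main result \cite[Theorem 2]{NS} states that $\Psi_\sigma(u,T)$ is
differentiable in $\sigma$ and represents the derivative by an explicit
Skorokhod integral. The weight rests on a localization due to Florit and Nualart
\cite{FN}. Lanjri Za\"{\i}di and Nualart \cite{LN} used this localization for
the supremum of a fractional Brownian motion without drift, and Gobet and
Kohatsu-Higa \cite{GK} developed it for barrier and lookback options. Later
applications include Dalang and Pu \cite{DP} and Bur\'es \cite{Bures}.

Our aim is a short proof of the theorem of \cite{NS}. It is restated as
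Theorem~\ref{main} below, with a sign corrected and the tacit assumptions made
explicit (Remark~\ref{printed}). We know of no earlier proof other than that of
\cite{NS}. We keep the weight and the localization, and simplify the argument by
two observations.

\begin{itemize}
\item The process that dominates the path has the form $Y_t=At^\gamma$, with a
single random variable $A$. One change of variables then shows that the
direction in the weight is a smooth \emph{deterministic} curve evaluated at $A$.
The chain rule now replaces the longest part of \cite{NS}, where singular
integrals and their Malliavin derivatives are approximated by Riemann sums. It
also replaces the transfer lemma between Sobolev spaces and the small-ball
estimate for the denominator.

\item The path is in fact dominated by $Y/2$, as a few lines of averaging show.
Hence one weight serves for all levels in an open neighbourhood of $u/\sigma$.
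The two-sided derivative then follows from Fubini's theorem, without
mollifying the indicator or proving uniform convergence in $\sigma$.
\end{itemize}

We use no lemma of \cite{NS}. Nor do we need the Garsia--Rodemich--Rumsey
inequality \cite{GRR}, a criterion for smoothness of densities, or the
uniqueness of the time at which the supremum is attained. Three auxiliary
devices are classical: telescoping means over shrinking intervals (Campanato
\cite{Campanato}), controlling a path by a polynomial Sobolev functional
(Airault and Malliavin \cite{AM}), and approximating a supremum by finite maxima
(Nualart and Vives \cite{NV}).

Section 2 lists the textbook facts that we use. Section 3 recalls why the
derivative matters in statistics, and Section 4 contains the theorem and its
proof.

\section{Preliminaries}

\subsection{Notation}

\begin{itemize}
\item We put $\alpha:=H-\frac12\in(0,\frac12)$ and
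\[
Z_t:=W^H_t-\theta t,\qquad M:=\max_{0\le t\le T}Z_t ,
\]
so that $\Psi_\sigma(u,T)=\Prob(M>u/\sigma)$.

\item A smooth function, with real values or with values in a Hilbert space, is
of class $C_b^\infty$ if it and each of its derivatives are bounded. It is of
class $C_\uparrow^\infty$ if each of these grows at most polynomially.

\item The fractional integrals and derivatives on $(0,T)$ are
\begin{align*}
I_{0+}^\alpha f(t)&=\frac1{\Gamma(\alpha)}\int_0^t\frac{f(s)\,ds}{(t-s)^{1-\alpha}},
& D_{0+}^\alpha f(t)&=\frac1{\Gamma(1-\alpha)}
\Big(\frac{f(t)}{t^\alpha}+\alpha\int_0^t\frac{f(t)-f(s)}{(t-s)^{1+\alpha}}\,ds\Big).
\end{align*}
The operators $I_{T-}^\alpha$ and $D_{T-}^\alpha$ are their mirror images under
$t\mapsto T-t$.
\end{itemize}

The following inversion formulas can be found in Samko \textit{et al.}
\cite[Sections 2 and 13]{SKM}.

\begin{proposition}\label{frac}
If $f\in C^1[0,T]$, then $t^\alpha D^\alpha_{0+}f(t)$ and
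$(T-t)^\alpha D^\alpha_{T-}f(t)$ are bounded, and
\[
I^\alpha_{0+}D^\alpha_{0+}f=f,\qquad I^\alpha_{T-}D^\alpha_{T-}f=f .
\]
The first identity also holds for $f(t)=t^{-\alpha}$, for which
$D_{0+}^\alpha f(t)=\frac{\Gamma(1-\alpha)}{\Gamma(1-2\alpha)}t^{-2\alpha}$.
\end{proposition}

\subsection{Malliavin calculus}

\subsubsection{Isonormal Gaussian processes}

Let $W$ be an isonormal Gaussian process over a real separable Hilbert space
$\HH$. We write $D$ for the Malliavin derivative, $\delta$ for the divergence,
$\DD^{1,p}$ and $\DD^{1,p}(\HH)$ for the Sobolev spaces of real and of
$\HH$-valued random variables, and $\DD^{1,\infty}=\bigcap_p\DD^{1,p}$. Recall
that $\DD^{1,2}(\HH)\subset\Dom\delta$ and that
\begin{equation}\label{duality}
\E[F\delta(V)]=\E[\langle DF,V\rangle_\HH]
\qquad(F\in\DD^{1,2},\ V\in\Dom\delta).
\end{equation}

\begin{proposition}\label{mall}
\leavevmode
\begin{itemize}
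\item[(1)] The closure in $L^2(\Omega)$ of the polynomials of degree at most $r$
in the variables $W(h)$ is contained in $\DD^{1,\infty}$.
\item[(2)] Let $1<p<\infty$. If $F_n\in\DD^{1,p}$, $F_n\to F$ in $L^p(\Omega)$
and $\sup_n\E\|DF_n\|_\HH^p<\infty$, then $F\in\DD^{1,p}$.
\item[(3)] Let $F=(F_1,\dots,F_d)$ have components in $\DD^{1,\infty}$ and let
$f\in C^\infty_\uparrow(\R^d)$. If $f$ is real-valued, then
$f(F)\in\DD^{1,\infty}$ and $Df(F)=\sum_i\partial_if(F)DF_i$. If $f$ is
$\HH$-valued, then $f(F)\in\DD^{1,2}(\HH)$.
\item[(4)] Let $h_1,\dots,h_n\in\HH$ be distinct and $c_1,\dots,c_n\in\R$. Then
$\max_i(W(h_i)+c_i)$ is almost surely attained at a single index $\iota$,
belongs to $\DD^{1,\infty}$, and has derivative $h_\iota$.
\end{itemize}
\end{proposition}

\begin{proof}
For (1), (2) and the real case of (3), see Nualart
\cite[Sections 1.2--1.5]{Nualart}. For the $\HH$-valued case, apply the real
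case to the coordinates $f_k$ of $f$ in an orthonormal basis. The expansion of
$f(F)$ converges in $\DD^{1,2}(\HH)$ because
\[
\sum_k\big(f_k(F)^2+\|Df_k(F)\|_\HH^2\big)
\le\|f(F)\|_\HH^2+d\sum_i\|\partial_if(F)\|_\HH^2\|DF_i\|_\HH^2\in L^1(\Omega).
\]
In (4), ties have probability zero. Mollifications of the function $\max$ on
$\R^n$ converge uniformly, and their gradients converge boundedly away from
ties. So (4) follows from (3) and the closedness of $D$.
\end{proof}

\subsubsection{The fractional Brownian motion}

From now on, $\HH$ is the completion of the step functions on $[0,T]$ for the
inner product
\[
\langle1_{[0,t]},1_{[0,s]}\rangle_\HH=\tfrac12(t^{2H}+s^{2H}-|t-s|^{2H}),
\]
and $W^H_t=W(1_{[0,t]})$. Thus $\delta$ is the operator written $\delta^{W^H}$
in \cite{NS}. Set
\[
c_H:=\Big(\frac{H(2H-1)}{B(2-2H,\alpha)}\Big)^{1/2},\qquad
d_H:=\frac1{c_H\Gamma(\alpha)} .
\]

\begin{proposition}[{\cite[Section 5.1.3]{Nualart}}]\label{iso}
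We have $L^2(0,T)\subset\HH$, and there is a linear isometry
$K_H^*:\HH\to L^2(0,T)$ such that
\[
(K_H^*f)(s)=d_H^{-1}s^{-\alpha}I_{T-}^\alpha\big[(\cdot)^\alpha f\big](s)
\qquad(f\in L^2(0,T)).
\]
\end{proposition}

\section{The statistical problem}

Suppose that $\sigma$ in \eqref{model} is unknown and that a positive estimator
satisfies $\sqrt n(\widehat\sigma_n-\sigma)\xrightarrow{d}N(0,v^2)$. Estimators
based on power variations are considered for this purpose in
\cite[Section 3]{NS}, and we do not revisit them. Once $\Psi_\sigma(u,T)$ is
known to be differentiable in $\sigma$, the delta method gives
\[
\sqrt n\big(\Psi_{\widehat\sigma_n}(u,T)-\Psi_\sigma(u,T)\big)
\xrightarrow{d}N\big(0,\,v^2(\partial_\sigma\Psi_\sigma(u,T))^2\big).
\]
For a confidence interval one evaluates the derivative at $\widehat\sigma_n$.
This plug-in value is consistent when the derivative is continuous. The next
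section establishes both properties.

\section{Differentiability of $\Psi_\sigma$}

\begin{theorem}[{cf.\ \cite[Theorem 2]{NS}}]\label{main}
Let $H\in(\frac12,1)$ and $u,\theta,T\in(0,\infty)$. Then
$\sigma\mapsto\Psi_\sigma(u,T)$ is continuously differentiable on $(0,\infty)$.

Fix $\sigma>0$, positive even integers $r,m$ with $rH>m+2$, and a non-negative
$\psi\in C_b^\infty(\R_+)$ equal to $1$ on $[0,\frac u{2\sigma}]$ and to $0$ on
$[\frac u\sigma,\infty)$. Define
\begin{align}
Y_t&:=8\Big(4\int_0^T\!\!\int_0^T\frac{|Z_s-Z_v|^r}{|s-v|^{m+2}}\,ds\,dv\Big)^{1/r}
\frac{m+2}m\,t^{m/r},\label{Y}\\
u_A(t)&:=d_H^2\,t^{-\alpha}D_{T-}^\alpha\Big[(\cdot)^{2\alpha}
D_{0+}^\alpha\big((\cdot)^{-\alpha}\psi(Y_\cdot)\big)\Big](t).\label{uA}
\end{align}
Then the argument of $\delta$ below belongs to $\Dom\delta$, and
\begin{equation}\label{formula}
\partial_\sigma\Psi_\sigma(u,T)=\E\bigg[1_{\{\sigma M>u\}}\,
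\delta\bigg(\frac{M\,u_A}{\sigma\int_0^T\psi(Y_t)\,dt}\bigg)\bigg].
\end{equation}
\end{theorem}

\begin{remark}\label{printed}
The weight in \eqref{formula} is exactly that of \cite{NS}. The second, longer
expression for $u_A$ given there is \eqref{uA} with the two fractional
derivatives written out. Two points in the printed statement need attention.

First, its indicator is $1_{\{\sigma M<u\}}$, although the proof in \cite{NS}
ends with the indicator of $\{\sigma M\ge u\}$. A divergence has mean zero, and
we shall see that $\Prob(\sigma M=u)=0$. Hence the printed right-hand side equals
$-\partial_\sigma\Psi_\sigma(u,T)$. The derivative is not identically zero, since
$\Psi_\sigma(u,T)$ is positive and tends to $0$ as $\sigma\downarrow0$. The
correction is therefore necessary.

Second, the conditions $m>0$ and $\psi\ge0$ are tacit in \cite{NS}, where the
latter enters the lower bound for the denominator. We use $\psi\ge0$ only to
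know that the function $J$ below has no zero, so our proof covers every
sign-changing $\psi$ with that property as well.
\end{remark}

Put $a:=u/\sigma$ and $\gamma:=m/r$, and let $Q$ be the double integral in
\eqref{Y}. Then
\[
Y_t=At^\gamma,\qquad A:=\kappa Q^{1/r},\qquad
\kappa:=8\cdot4^{1/r}\,\frac{m+2}m .
\]
For $x\ge0$, define the deterministic objects
\begin{gather*}
g_x(s):=s^{-\alpha}\psi(xs^\gamma),\qquad J(x):=\int_0^T\psi(xt^\gamma)\,dt,\\
U(x):=d_H^2\,(\cdot)^{-\alpha}D_{T-}^\alpha\big[(\cdot)^{2\alpha}D_{0+}^\alpha g_x\big].
\end{gather*}
Thus $u_A=U(A)$, and the argument of $\delta$ in \eqref{formula} is $V/\sigma$,
where
\[
V:=M\,U(A)/J(A).
\]
The theorem will follow from an integration by parts formula for $V$
(Proposition~\ref{ibp}). We prepare it with one lemma on the path and one on the
curve $U$. Let $M_n:=\max_{1\le k\le n}Z_{kT/n}$, and let $\tau_n$ be the grid
point at which this maximum is attained. By Proposition~\ref{mall}(4),
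$DM_n=1_{[0,\tau_n]}$, and $M_n\to M$ by continuity of $Z$.

\begin{lemma}\label{path}
\leavevmode
\begin{itemize}
\item[(1)] Almost surely, $|Z_t|\le Y_t/2$ for all $t\in[0,T]$.
\item[(2)] $Q$ and $M$ belong to $\DD^{1,\infty}$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) Write $\bar Z_I$ for the mean of $Z$ over an interval $I\subset[0,T]$, and
put $\lambda:=2^{-r/m}$. If $I'\subset I$ and $|I'|=\lambda|I|$, Jensen's
inequality gives
\[
|\bar Z_I-\bar Z_{I'}|^r\le\frac1{\lambda|I|^2}\int_I\int_{I'}|Z_s-Z_v|^r\,ds\,dv
\le\lambda^{-1}|I|^mQ .
\]
For $t>0$ and $I_k=[0,\lambda^kt]$, this reads
$|\bar Z_{I_k}-\bar Z_{I_{k+1}}|\le2^{-k}2^{1/m}Q^{1/r}t^\gamma$. Summing over
$k\ge0$, we get $|\bar Z_{[0,t]}-Z_0|\le2\cdot2^{1/m}Q^{1/r}t^\gamma$. The
intervals $[t-\lambda^kt,t]$ give the same bound for $|\bar Z_{[0,t]}-Z_t|$.
Since $Z_0=0$ and $2^{1/m}\le(m+2)/m$, assertion (1) follows.

(2) As $r$ is even, the integrand of $Q$ is a polynomial of degree $r$ in
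$W^H_s-W^H_v$. Its $L^2(\Omega)$-norm is $O(|s-v|^{rH-m-2})$, hence bounded. So
$Q$ lies in the closed subspace of Proposition~\ref{mall}(1), and
$Q\in\DD^{1,\infty}$. In particular, $Y_T$ has moments of all orders. By (1),
$|M_n|\le Y_T$, so $M_n\to M$ in every $L^p(\Omega)$, $p<\infty$. Finally,
$\|DM_n\|_\HH=\tau_n^H\le T^H$, and Proposition~\ref{mall}(2) applies.
\end{proof}

\begin{lemma}\label{curve}
\leavevmode
\begin{itemize}
\item[(1)] The map $U:\R_+\to\HH$ is well defined and of class $C_b^\infty$.
\item[(2)] For all $x\ge0$ and $t\in[0,T]$, we have
$\langle1_{[0,t]},U(x)\rangle_\HH=\int_0^t\psi(xs^\gamma)\,ds$.
\end{itemize}
\end{lemma}

\begin{proof}
(1) The substitution $s=tv$ in the definition of $D_{0+}^\alpha$ gives
\begin{equation}\label{scaling}
t^{2\alpha}D_{0+}^\alpha g_x(t)=\chi(xt^\gamma),
\end{equation}
where
\[
\chi(y):=\frac1{\Gamma(1-\alpha)}\Big(\psi(y)+\alpha\int_0^1
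\frac{\psi(y)-v^{-\alpha}\psi(yv^\gamma)}{(1-v)^{1+\alpha}}\,dv\Big).
\]
The $k$-th derivative in $y$ of the numerator is $f(1)-f(v)$, with
$f(v)=v^{k\gamma-\alpha}\psi^{(k)}(yv^\gamma)$. Since $\psi^{(k)}(z)$ and
$z\psi^{(k+1)}(z)$ are bounded, $|f'(v)|\le C_kv^{-\alpha-1}$ uniformly in $y$.
Therefore $|f(1)-f(v)|\le C_k\alpha^{-1}v^{-\alpha}(1-v)$. Each $y$-derivative of
the integrand is thus dominated by a multiple of $v^{-\alpha}(1-v)^{-\alpha}$,
and $\chi\in C_b^\infty(\R_+)$.

Like $\psi$, the function $\chi$ is constant on $[0,a/2]$, so
$t\mapsto\chi(xt^\gamma)$ is in $C^1[0,T]$. By Proposition~\ref{frac},
$U(x)(t)=O(t^{-\alpha}(T-t)^{-\alpha})$, whence $U(x)\in L^2(0,T)\subset\HH$.
Propositions~\ref{frac} and \ref{iso} now give
\begin{equation}\label{KU}
(K_H^*U(x))(s)=d_Hs^{-\alpha}\chi(xs^\gamma).
\end{equation}
Because $s^{-\alpha}\in L^2(0,T)$ and $\chi\in C_b^\infty$, the right-hand side
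is a $C_b^\infty$ function of $x$ with values in $L^2(0,T)$. As $K_H^*$ is an
isometry, (1) follows.

(2) The function $g_x$ is the sum of $s^{-\alpha}$ and a $C^1$ function that
vanishes near $0$. Hence $D_{0+}^\alpha g_x$ is integrable and
$I_{0+}^\alpha D_{0+}^\alpha g_x=g_x$, by Proposition~\ref{frac}. Using
\eqref{scaling}, \eqref{KU}, the isometry and Fubini's theorem, we obtain
\begin{align*}
\langle1_{[0,t]},U(x)\rangle_\HH
&=\int_0^TI_{T-}^\alpha\big[(\cdot)^\alpha1_{[0,t]}\big](s)\,D_{0+}^\alpha g_x(s)\,ds\\
&=\int_0^ts^\alpha\,I_{0+}^\alpha D_{0+}^\alpha g_x(s)\,ds
=\int_0^t\psi(xs^\gamma)\,ds.\qedhere
\end{align*}
\end{proof}

\begin{proposition}\label{ibp}
We have $V\in\Dom\delta$. For every $\phi\in C_b^\infty(\R)$ that vanishes on
$(-\infty,a/2]$,
\begin{equation}\label{key}
\E[\phi(M)\,\delta(V)]=\E[M\phi'(M)].
\end{equation}
\end{proposition}

\begin{proof}
The function $J\in C_b^\infty(\R_+)$ has no zero. By scaling, it is a constant
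multiple of $x^{-1/\gamma}$ for $xT^\gamma\ge a$. So $1/J$ is of class
$C_\uparrow^\infty$, and by Lemma~\ref{curve}(1) so is $U/J$. Moreover, $U/J$ is
constant for $xT^\gamma\le a/2$. Hence $\Phi(y):=(U/J)(\kappa y^{1/r})$, extended
as a constant to $y<0$, is an $\HH$-valued function in $C^\infty_\uparrow(\R)$.
Since $V=M\Phi(Q)$, Lemma~\ref{path}(2) and Proposition~\ref{mall}(3) give
$V\in\DD^{1,2}(\HH)\subset\Dom\delta$.

On the event $\{M_n>a/2\}$, Lemma~\ref{path}(1) gives
$Y_s\ge Y_{\tau_n}\ge2M_n>a$ for all $s\ge\tau_n$, so that $\psi(Y_s)=0$ for
these $s$. On this event, by Lemma~\ref{curve}(2),
\[
\langle DM_n,V\rangle_\HH=\frac M{J(A)}\int_0^{\tau_n}\psi(Y_s)\,ds=M .
\]
Off this event, $\phi'(M_n)=0$. The duality \eqref{duality} therefore yields
$\E[\phi(M_n)\delta(V)]=\E[M\phi'(M_n)]$, and \eqref{key} follows by dominated
convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
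Put $q(b):=\E[1_{\{M>b\}}\delta(V)]$. For a smooth $h$ with compact support in
$(a/2,\infty)$, apply \eqref{key} to $\phi(x)=\int_{-\infty}^xh(b)\,db$. By
Fubini's theorem,
\[
\E[Mh(M)]=\int h(b)q(b)\,db .
\]
Thus $M$ has the density $q(b)/b$ on $(a/2,\infty)$. In particular it has no atom
there, so $q$ is continuous there by dominated convergence. It follows that
$\rho\mapsto\Psi_\rho(u,T)=\Prob(M>u/\rho)$ is continuously differentiable on
$(0,2\sigma)$, with
\[
\partial_\rho\Psi_\rho(u,T)=\frac u{\rho^2}\cdot\frac{q(u/\rho)}{u/\rho}
=\frac1\rho\,\E\big[1_{\{\rho M>u\}}\delta(V)\big].
\]
At $\rho=\sigma$ this is \eqref{formula}. Since admissible $r,m,\psi$ exist for
every $\sigma>0$, the ruin probability is continuously differentiable on all of
$(0,\infty)$.
\end{proof}

\end{document}
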